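\documentclass[a4paper,11pt,abstract=on]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\herA}{A^{\mathrm{H}}}
\newcommand{\tT}{\mathrm{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Nearly Optimal Stationarity Rates of Zeroth-Order Methods for Generalized Rayleigh Quotients}
\author{Claude}
\date{Autonomous unpublished manuscript}
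\maketitle

\begin{abstract}
For the generalized Rayleigh quotient of a normalized $d\times d$ pair $(A,B)$, random line search is known to reduce the squared norm of the Riemannian gradient at the rate $\kappa d/n$, where $n$ counts iterations and $\kappa$ bounds the condition number of $B$. We ask how far any zeroth-order method can improve on this. We prove that reaching gradient norm $\eps$, near a maximizer or anywhere else, takes $\Omega(d\sqrt{\kappa/\eps})$ queries, provided that $\eps\le c\kappa^{-3}$ and that $d$ is even and at least a fixed polynomial in $\kappa/\eps$. The bound holds for all adaptive randomized methods, even if a query is an arbitrary linear measurement of $A$ and $B$. An adjoint- and inverse-free algorithm matches it up to a factor $\log d$, using only values of the two quadratic forms. In this range, the best rate for the squared gradient norm after $n$ queries is therefore $\kappa^2(d/n)^4$, up to logarithmic factors. The dependence on $\kappa$ disappears if $B$ is known.
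\end{abstract}

\textbf{Keywords.} generalized Rayleigh quotient $\cdot$ eigenvector residual $\cdot$ zeroth-order optimization $\cdot$ query lower bounds $\cdot$ random matrices

\textbf{MSC.} 65F15 $\cdot$ 68Q17 $\cdot$ 90C56 $\cdot$ 60B20

\section{Introduction}

This paper studies the cost of finding an approximate critical point of the generalized Rayleigh quotient
\begin{equation}\label{eq:quotient}
r(A,B,v)=\frac{\scp{v}{Av}}{\scp{v}{Bv}},\qquad v\in\RR^d\setminus\{0\},
\end{equation}
when $A$ and the positive definite matrix $B$ are accessible only through scalar queries. The critical points are the generalized eigenvectors of the symmetric part of $A$ and of $B$. The norm of the gradient is an eigenvector residual, the quantity by which eigensolvers are usually stopped. We normalize $\|A\|\le1$ and $I\preceq B\preceq\kappa I$.

Bresch, Melnyk, Schoen and Steidl \cite{BMSS}, extending \cite{BLSW}, maximize \eqref{eq:quotient} by exact line searches along random directions, with no use of $A^\tT$ or $B^{-1}$. Their rate \cite[Thm.~6.3]{BMSS} bounds the smallest squared gradient norm among $n$ iterates by $O(\kappa d/n)$. A variant with unconstrained sampling is given in \cite{Bresch}, and linear convergence under a spectral gap is proved in \cite{BM}. These works do not say which gap-free rate is the best possible.

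The lower bounds known to us concern other tasks or more restricted methods. Kuczy\'nski \cite{Kuc} showed that, for $B=I$ and a fixed starting vector, the best residual in a $k$-dimensional Krylov space is of order $1/k$ in the worst case. For randomized methods using matrix--vector products, there are bounds for extreme eigenvalues and their eigenvectors \cite{SER,BHSW}, and a general reduction to block Krylov methods \cite{Chewi}. For adaptive linear measurements, Kacham and Woodruff \cite{KW} bound the number of rounds needed to recover a planted spike. Dorn et al.\ \cite{Dorn} prove the tight bound $\Omega(d\min\{d,\sqrt{\kappa}\})$ for minimizing convex quadratics of condition number $\kappa$ from exact values.

Stationarity raises two further difficulties. First, \emph{every} approximate eigenvector is a valid answer. It is not enough to hide one vector, since the whole spectrum has to be hard. Second, a zeroth-order method need not compute matrix--vector products. It may measure small parts of many products, so reductions to Krylov methods do not apply directly.

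We prove that, for large even $d$ and $d\le n\le d^{61/60}$, no method with $n$ linear measurements can guarantee a gradient norm below
\[
c\,\min\bigl\{\kappa,\sqrt{n/d}\bigr\}\,(d/n)^2 .
\]
Conversely, $n\ge Cd\log d$ values of the two quadratic forms suffice for a gradient norm $C\kappa(d\log d/n)^2$. Hence, once $n\ge\kappa^2d$, the exponents of $n$, $d$ and $\kappa$ are determined in this range. In particular, the exponent $1$ of $d/n$ in the squared rate of \cite{BMSS} can be raised to $4$ and no further.

The lower bound is the main contribution. It rests on a reduction: after $n$ arbitrary measurements of two Gaussian matrices, the returned vectors behave like vectors of depth $O(n/d)$ on a binary tree. We then construct a pair for which no such vector has a small residual. The upper bound combines classical tools.

\paragraph{Outline of the Paper}
Section~\ref{sec:prelim} fixes the query model. Section~\ref{sec:reduction} contains the reduction to the tree, and Section~\ref{sec:tree} bounds residuals there. The lower bound follows in Section~\ref{sec:lower}. Section~\ref{sec:upper} gives the matching algorithm and treats known $B$. Section~\ref{sec:connection} explains which existing methods are covered. Technical lemmas are proved in Appendix~\ref{sec:proofs}.

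\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\scp{M}{M'}=\tr(M^\tT M')$ for the inner product belonging to the Frobenius norm $\|\cdot\|_F$. The constants $c,C>0$, and those hidden in $O(\cdot)$, are absolute.

\subsection{Generalized Rayleigh Quotients and Residuals}

Let $\herA=\frac12(A+A^\tT)$ and $\|v\|_B^2=\scp{v}{Bv}$. For $\kappa\ge1$, we consider the class
\[
\cP(d,\kappa)=\{(A,B):\ \|A\|\le1,\ B=B^\tT,\ I\preceq B\preceq\kappa I\}.
\]
Every pair can be rescaled into this class, with $\kappa$ the condition number of $B$. As in \cite{BMSS}, let $f(v)=\scp{v}{Av}$ on the ellipsoid $\|v\|_B=1$. Its Riemannian gradient is the orthogonal projection of $2\herA v$ onto $(Bv)^\perp$. Therefore, for $v\ne0$,
\[
\res(v):=\min_{\rho\in\RR}\frac{\|\herA v-\rho Bv\|}{\|v\|_B}=\frac12\bigl\|\grad f(v/\|v\|_B)\bigr\|.
\]
A lower bound on $\res$ also applies to the residual $\|\herA v-f(v)Bv\|$ considered in \cite{BMSS}.

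\subsection{Zeroth-Order Methods}

A \emph{query} is a matrix $M\in\RR^{d\times d}$, and its answer is the pair $\scp{M}{A}$, $\scp{M}{B}$. We speak of a \emph{value query} if $M=vv^\tT$. A \emph{method with $n$ queries} chooses each query as a measurable function of a random seed and the earlier answers. At the end it returns one or several nonzero vectors. Arithmetic is exact, and computation and storage are free.

Our lower bound allows all queries, while our algorithms use only value queries. By polarization, $O(d)$ value queries give the products $\herA v$ and $Bv$. Likewise, $O(d^2)$ value queries determine $\herA$ and $B$, and thus an exact eigenvector.

\subsection{Gaussian Matrices and the Binary Tree}

A \emph{GOE matrix} of size $D$ is $\gamma:=\sqrt{2/D}$ times a standard Gaussian vector in the space of symmetric $D\times D$ matrices. By \cite[Thm.~II.11]{DS}, such a matrix $W$ satisfies
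\begin{equation}\label{eq:goe}
\mathbb P(\|W\|\ge2+u)\le2e^{-Du^2/4},\qquad u>0.
\end{equation}

The vertices of the binary tree are the finite words $w$ in the letters $1,2$, including the empty word. Let $\cH$ be the space of square summable maps from words to $\RR^D$. An element has \emph{depth less than $J$} if it vanishes on all words of length $|w|\ge J$. For $a\in\{1,2\}$, define $S_a$ on $\cH$ by $(S_ax)(aw)=x(w)$, with $S_ax=0$ on words not starting with $a$. Then $S_1,S_2$ are isometries with orthogonal ranges. We set
\[
X_a=S_a+S_a^*,\qquad Q_a=S_aS_a^*.
\]
Thus $\|X_a\|\le2$, and $Q_a$ projects onto the words starting with $a$. The pair $(X_1,X_2)$ is Voiculescu's model for two large independent GOE matrices \cite{Voi}.

\section{Reduction to the Binary Tree}\label{sec:reduction}

In this section, $W_1,W_2$ are independent GOE matrices of size $D$. A method makes $N$ adaptive linear measurements, each of one of the two matrices. We assume
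\begin{equation}\label{eq:params}
1\le k:=N/D\le8D^{1/60},\quad\text{and set}\quad J=\lceil2200k\rceil,\quad \xi=k^{3/2}D^{-1/10}\log D.
\end{equation}
Then $J^4\xi=O(D^{-1/120}\log D)$ tends to zero.

\begin{remark}[Distribution of the Answers]\label{rem:gauss}
Fix the seed, and let the $i$-th answer be $y_i=\scp{M_i}{W_{a_i}}/\gamma$. By Gram--Schmidt orthogonalization, we may assume that the $M_i$ with $a_i=a$ are symmetric and orthonormal, for each letter $a$. Redundant measurements are replaced by new ones. By rotation invariance, each $y_i$ is then standard normal and independent of the past. Put
\[
Z_a=\gamma\sum_{i:a_i=a}y_iM_i,\qquad \Lambda_a=\gamma^2\sum_{i:a_i=a}M_i^2 .
\]
Given all answers, $W_a-Z_a$ is $\gamma$ times a standard Gaussian vector in the orthogonal complement of these $M_i$. The squares of a complete orthonormal basis of symmetric matrices sum to $\frac{D+1}2I$. Hence $0\preceq\Lambda_a\preceq(1+1/D)I$, and every vector $x$ determined by the answers $y$ satisfies
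\begin{equation}\label{eq:condmean}
\EE[W_ax\mid y]=Z_ax,\qquad \EE[\|W_ax\|^2\mid y]=\|Z_ax\|^2+(1+\tfrac1D)\|x\|^2-\scp{x}{\Lambda_ax}.
\end{equation}
\end{remark}

The order in which the measurements are made imposes a triangular structure on $Z_a$. The following lemma is proved in Appendix~\ref{sec:proofs}.

\begin{lemma}\label{l:structure}
For large $D$, the following holds with probability at least $0.985$. There are matrices $L_1,L_2$, determined by the answers and strictly lower triangular in a common orthonormal basis, such that $L=[L_1\ L_2]\in\RR^{D\times2D}$ satisfies
\[
\|Z_a-L_a-L_a^\tT\|\le\xi,\qquad \|L^\tT L-\diag(\Lambda_1,\Lambda_2)\|\le\xi,\qquad \|L\|_F^2\le200k.
\]
\end{lemma}

Long products of triangular matrices are small. For a single matrix, the next estimate is a classical bound on nilpotent operators, see \cite{Gil}. For a word $w=w_1\cdots w_j$, we write $T_w=T_{w_1}\cdots T_{w_j}$.

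\begin{lemma}\label{l:nil}
Let $T_1,T_2$ be strictly lower triangular and $F=\|T_1\|_F^2+\|T_2\|_F^2$. Then $\sum_{|w|=j}\|T_w^\tT x\|^2\le\|x\|^2F^j/j!$ for all $x$ and $j$.
\end{lemma}

\begin{proof}
Let $\alpha_p$ be the sum of the squared norms of the $p$-th rows of $T_1^\tT$ and $T_2^\tT$, and let $\mu_j(p)=\sum_{|w|=j}(T_w^\tT x)_p^2$. The Cauchy--Schwarz inequality gives $\mu_j(p)\le\alpha_p\sum_{q>p}\mu_{j-1}(q)$. By iteration,
\[
\sum_p\mu_j(p)\le\|x\|^2\sum_{p_1<\dots<p_j}\alpha_{p_1}\cdots\alpha_{p_j}\le\|x\|^2F^j/j!.\qedhere
\]
\end{proof}

We can now transfer the returned vectors to the tree. The embedding used for this is Popescu's Poisson kernel \cite{Pop}.

\begin{theorem}\label{th:reduction}
Assume \eqref{eq:params}, and let the method return at most $D^3$ vectors. For large $D$, with probability at least $0.98$, there is a linear isometry $\iota:\RR^D\to\cH$ such that, for all returned $x,x'$ and $a\in\{1,2\}$,
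\begin{itemize}
\item[i)] the restriction of $\iota x$ to words of length at least $J$ has norm at most $2^{-J}\|x\|$;
\item[ii)] $|\scp{x'}{W_ax}-\scp{\iota x'}{X_a\iota x}|\le C\xi\|x\|\|x'\|$ and $\bigl|\|W_ax\|^2-\|X_a\iota x\|^2\bigr|\le C\xi\|x\|^2$.
\end{itemize}
\end{theorem}

\begin{proof}
We work on the event of Lemma~\ref{l:structure}, where $\|L\|^2\le1+1/D+\xi\le(1+\xi)^2$. The matrices $T_a=L_a/(1+\xi)$ thus satisfy $T_1T_1^\tT+T_2T_2^\tT\preceq I$. Define
\[
\Gamma=(I-T_1T_1^\tT-T_2T_2^\tT)^{1/2},\qquad (\iota x)(w)=\Gamma T_w^\tT x .
\]
With $m_j=\sum_{|w|=j}\|T_w^\tT x\|^2$, we have $\sum_{|w|=j}\|(\iota x)(w)\|^2=m_j-m_{j+1}$. Since $m_0=\|x\|^2$ and $m_D=0$, the map $\iota$ is an isometry. The squared norm of the restriction in i) is $m_J$. By Lemma~\ref{l:nil}, it is at most $(200ek/J)^J\|x\|^2\le4^{-J}\|x\|^2$.

The definition gives $S_a^*\iota=\iota T_a^\tT$. Hence the projection of $S_a\iota x$ onto the range of $\iota$ is $\iota T_ax$. The remaining component has squared norm $\|x\|^2-\|T_ax\|^2$, so that
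\begin{align*}
\scp{\iota x'}{X_a\iota x}&=\scp{x'}{(T_a+T_a^\tT)x},\\
\|X_a\iota x\|^2&=\|(T_a+T_a^\tT)x\|^2+\|x\|^2-\|T_ax\|^2 .
\end{align*}
For unit vectors, Lemma~\ref{l:structure} and \eqref{eq:condmean} show that these are within $C\xi$ of the conditional means of $\scp{x'}{W_ax}$ and $\|W_ax\|^2$.

Given the answers, $W_ax$ is Gaussian with mean of norm at most $3$ and covariance at most $(2/D)I$. By Gaussian concentration, each of the two quantities is within $C\sqrt{\log D/D}\le\xi$ of its conditional mean, except with probability $D^{-8}$. A union bound over $x,x',a$ proves ii).
\end{proof}

\section{Residuals on the Tree}\label{sec:tree}

This section is deterministic. We first consider a single operator $X_a$.

\begin{lemma}\label{l:chain}
Let $x\in\cH$ have depth less than $J$, let $\tau\in\RR$, and put $z=(\tau-X_a)x$. Then
\begin{itemize}
\item[i)] $\|x\|\le2J^2\|z\|$ and $\|(I-Q_a)x\|\le\sqrt{2J}\,\|z\|$;
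\item[ii)] if $|\tau|<2$, then
\[
\sqrt{4-\tau^2}\,\|x\|\le2J\|Q_az\|,\qquad \sqrt{4-\tau^2}\,\|(I-Q_a)z\|\le2\sqrt J\,\|Q_az\|.
\]
\end{itemize}
\end{lemma}

\begin{proof}
The words split into chains $w,aw,aaw,\dots$, where $w$ does not start with $a$. The operator $I-Q_a$ keeps the first entry of each chain. It suffices to treat one chain. On it,
\[
z_j=\tau x_j-x_{j-1}-x_{j+1},\qquad x_{-1}=0,\qquad x_j=0\ \text{ for } j\ge J.
\]

For i), write $\tau=\zeta+1/\zeta$ with $\zeta\in\mathbb C$ and $|\zeta|\le1$, and put $p_j=x_j-\zeta x_{j-1}$. Then $p_j-\zeta p_{j+1}=\zeta z_j$, and therefore
\[
p_j=\sum_{i=j}^J\zeta^{i-j+1}z_i,\qquad x_j=\sum_{i=0}^j\zeta^{j-i}p_i .
\]
Young's inequality gives $\|x\|\le J\|p\|\le J(J+1)\|z\|$. Moreover, $\|x_0\|=\|p_0\|\le\sqrt{J+1}\,\|z\|$.

For ii), write $\tau=2\cos\varphi$ and $U_i=\sin((i+1)\varphi)/\sin\varphi$, so that $|U_i|\le2/\sqrt{4-\tau^2}$. Solving the recursion backwards gives
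\[
x_{j-1}=-\sum_{i=j}^JU_{i-j}z_i,\qquad 0\le j\le J.
\]
The equations with $j\ge1$ and Young's inequality yield the first claim. The equation with $j=0$ reads $z_0=-\sum_{i=1}^JU_iz_i$ and yields the second.
\end{proof}

So residuals are at least of order $1/J$ inside the spectrum, but the bound drops to $1/J^2$ at its edges. To gain a factor $\kappa$, we need a pair that is badly scaled at \emph{every} edge.

The pair $(X_1,(2t+1)I-tX_1)$ has spectrum $[-\frac2{4t+1},2]$, and only its upper edge is badly scaled. We therefore add a mirrored copy, so that the well scaled edge of each copy lies inside the spectrum of the other. A weak coupling then destroys the approximate eigenvectors at these two edges. On $\cH\oplus\cH$, let
\begin{equation}\label{eq:pair}
\bA=\begin{pmatrix}X_1&\delta I\\ \delta I&-X_2\end{pmatrix},\qquad
\bB=(2t+1)I-t\begin{pmatrix}X_1&0\\0&X_2\end{pmatrix},\qquad \delta=\frac{\sqrt t}{6J}.
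\end{equation}
For $1\le t\le\sqrt J$, we have $\|\bA\|\le3$ and $I\preceq\bB\preceq5tI$.

\begin{theorem}\label{th:tree}
Let $1\le t\le\sqrt J$, and let $v=(x_1,x_2)$ with $x_1,x_2$ of depth less than $J$. Then
\[
\|(\bA-\rho\bB)v\|\ge\frac{t}{150J^2}\,\|v\|_{\bB}\qquad\text{for all }\rho\in\RR.
\]
\end{theorem}

\begin{proof}
Let $\|v\|=1$, so that $\|v\|_\bB\le\sqrt{5t}$, and put $\omega=\|(\bA-\rho\bB)v\|$. We may assume $\omega\le1/4$, since otherwise the claim holds. With
\[
h=\rho(2t+1),\quad \sigma_1=\rho t+1,\quad \sigma_2=\rho t-1,\quad H_a=hI-\sigma_aX_a,
\]
we have
\begin{equation}\label{eq:rows}
\|H_1x_1-\delta x_2\|\le\omega,\qquad \|H_2x_2-\delta x_1\|\le\omega .
\end{equation}
Replacing $\rho$ by $-\rho$ exchanges the roles of the two letters and the sign of $\delta$, which plays no role below. So let $\rho\ge0$. For $\rho\le1$, the number $\tau=h/\sigma_1\ge0$ satisfies $2-\tau=(2-\rho)/\sigma_1$, and hence
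\begin{equation}\label{eq:bulk}
4-\tau^2\ge2(2-\rho)/\sigma_1 .
\end{equation}

\emph{Case 1: $\rho t\ge3/4$.} Here $h-2|\sigma_2|\ge1$, so $H_2\succeq I$. By \eqref{eq:rows}, we get $\|x_2\|\le\omega+\delta\le1/2$. It follows that
\[
\|x_1\|\ge1/2,\qquad \|H_1x_1\|\le2\omega+\delta^2=2\omega+\frac t{36J^2}.
\]
If $\rho\ge1$, then $\sigma_1\ge t$, and Lemma~\ref{l:chain} i) gives $\|H_1x_1\|\ge t/(4J^2)$. Thus $\omega\ge t/(9J^2)$. Since $\|v\|_\bB^2\le\rho\|v\|_\bB^2\le3+\omega\le4$, the claim follows.

If $\rho<1$, then Lemma~\ref{l:chain} ii) and \eqref{eq:bulk} give $\|H_1x_1\|\ge1/(4J)$. Thus $\omega\ge1/(9J)$, and the claim follows from $t^{3/2}\le J$.

\emph{Case 2: $\rho t<3/4$.} Now $1\le\sigma_1\le7/4$ and $|\sigma_2|\ge1/4$, and \eqref{eq:bulk} gives $4-\tau^2\ge1$. Put $\beta=\|Q_1H_1x_1\|$. By Lemma~\ref{l:chain} ii),
\begin{equation}\label{eq:block1}
\|x_1\|\le2J\beta,\qquad \|H_1x_1\|\le(1+2\sqrt J)\beta .
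\end{equation}
A word starting with $1$ does not start with $2$. So Lemma~\ref{l:chain} i) for the letter $2$, together with \eqref{eq:rows} and \eqref{eq:block1}, yields
\[
\|Q_1x_2\|\le\|(I-Q_2)x_2\|\le6\sqrt J\,\|H_2x_2\|\le6\sqrt J\,(\omega+2J\delta\beta).
\]
Using \eqref{eq:rows} again and $\delta\le J^{-3/4}/6$, we obtain
\[
\beta\le\omega+\delta\|Q_1x_2\|\le\omega+6\delta\sqrt J\,\omega+12\delta^2J^{3/2}\beta\le2\omega+\beta/3 .
\]
Hence $\beta\le3\omega$. Now \eqref{eq:block1} gives $\|x_1\|\le6J\omega$ and $\delta\|x_2\|\le\omega+\|H_1x_1\|\le10\sqrt J\,\omega$. Therefore
\[
1\le\|x_1\|+\|x_2\|\le66J^{3/2}\omega/\sqrt t .
\]
We conclude that $\omega/\|v\|_\bB\ge1/(150J^{3/2})\ge t/(150J^2)$.
\end{proof}

\section{The Lower Bound}\label{sec:lower}

We combine the two preceding sections. The method may return many vectors, so the bound also covers the best of all its iterates.

\begin{theorem}\label{th:lower}
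There are absolute constants $c_1\in(0,1]$ and $d_0$ with the following property. Let $d\ge d_0$ be even, $\kappa\ge1$ and $d\le n\le d^{61/60}$. For every method with $n$ queries that returns at most $d^2$ vectors, there is a pair $(A,B)\in\cP(d,\kappa)$ with symmetric $A$ such that, with probability at least $0.9$, all returned vectors satisfy
\[
\res(v)\ge c_1\min\bigl\{\kappa,\sqrt{n/d}\bigr\}\Bigl(\frac dn\Bigr)^2 .
\]
\end{theorem}

\begin{proof}
We construct a random pair such that, with probability at least $0.97$, it lies in $\cP(d,\kappa)$ and the bound holds. Averaging then gives a fixed pair. We normalize the returned vectors by $\|v\|=1$.

\emph{The case $\kappa\ge12$.} Put $D=d/2$ and $N=2n$, so that \eqref{eq:params} holds with $k=4n/d$. Let $t=\min\{\kappa/12,\sqrt J\}$. Define $A_0,B_0$ by \eqref{eq:pair}, with $W_a$ in place of $X_a$. By \eqref{eq:goe}, we have $\|W_a\|\le2+D^{-1/4}$ with probability tending to one. Since $tD^{-1/4}\le1/2$ for large $D$, this implies
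\[
\|A_0\|\le3,\qquad \tfrac12I\preceq B_0\preceq6tI .
\]
Thus $(A,B)=(A_0/3,2B_0)$ lies in $\cP(d,\kappa)$. The rescaling changes $\res$ by a constant factor.

Each query is answered by one measurement of $W_1$ and one of $W_2$. We apply Theorem~\ref{th:reduction} to the halves $x_1,x_2$ of all returned vectors $v=(x_1,x_2)$, and put $\hat v=(\iota x_1,\iota x_2)$.

If $|\rho|>8$, then $\|(A_0-\rho B_0)v\|\ge1\ge\|v\|_{B_0}/\sqrt{6t}$, which is more than we need. So let $|\rho|\le8$, in which case $\|\bA-\rho\bB\|\le43t$. Truncating $\hat v$ to depth less than $J$ changes it by at most $2^{-J}$. Since $J\ge2200$ and $\|\hat v\|_\bB\ge1$, Theorem~\ref{th:tree} gives
\[
\|(\bA-\rho\bB)\hat v\|\ge\frac t{150J^2}\|\hat v\|_\bB-44t\,2^{-J}\ge\frac t{160J^2}\|\hat v\|_\bB .
\]
Each block row of $A_0-\rho B_0$ contains only one of the matrices $W_a$, with coefficients $O(t)$. Expanding the squares and using Theorem~\ref{th:reduction} ii), we get, simultaneously for all $|\rho|\le8$,
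\[
\|(A_0-\rho B_0)v\|^2\ge\|(\bA-\rho\bB)\hat v\|^2-Ct^2\xi,\qquad \|v\|_{B_0}^2\le\|\hat v\|_\bB^2+Ct\xi .
\]
As $J^4\xi\to0$, it follows for large $d$ that
\[
\|(A_0-\rho B_0)v\|\ge\frac t{170J^2}\|v\|_{B_0}.
\]
Finally, $J\le8801\,n/d$ and $t\ge\frac1{12}\min\{\kappa,\sqrt{n/d}\}$.

\emph{The case $\kappa<12$.} Take $D=d$, $N=n$, $A=W_1/3$ and $B=I$. Again $\|W_1\|\le3$ with probability tending to one. If $|\rho|>4$, then $\|(W_1-\rho)v\|\ge1$. If $|\rho|\le4$, then truncation and Lemma~\ref{l:chain} i) give $\|(X_1-\rho)\iota v\|\ge1/(3J^2)$. By Theorem~\ref{th:reduction} ii), we obtain $\|(W_1-\rho)v\|\ge1/(4J^2)$ for large $d$.
\end{proof}

\section{Matching Convergence Rates}\label{sec:upper}

Next we show that Theorem~\ref{th:lower} is nearly attained with value queries. We use the following form of the standard analysis of Krylov spaces with a random start \cite{KuWo}. Its proof is in Appendix~\ref{sec:proofs}.

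\begin{lemma}\label{l:top}
Let $G\in\RR^{d\times d}$ be symmetric, $d\ge2$ and $d^{-3}\le\eta\le1$. From $O(\eta^{-1/2}\log d)$ products with $G$, one can compute a unit vector $x$ such that $\|Gx-\lambda_{\max}(G)x\|\le\eta\|G\|$ with probability at least $1-d^{-2}$.
\end{lemma}

Algorithm~\ref{alg} is an inexact form of Dinkelbach's iteration \cite{Din}, close to the inverse-free Krylov method of Golub and Ye \cite{GY}. The potential function in its analysis is that of Radzik \cite{Rad}. For approximate maximizers, a cost of the same order up to logarithms is known from \cite{AL}.

\begin{algorithm}[h]
\caption{Adjoint- and inverse-free residual reduction}\label{alg}
\begin{algorithmic}[1]
\State Set $\sigma=r(A,B,e_1)$ and $\eta=\kappa$
\Loop
\State For $G=\herA-\sigma B$, find a unit vector $x$ with $\|Gx-\lambda_{\max}(G)x\|\le\eta$ by Lemma~\ref{l:top}
\State If $\|Gx\|\le\eps\|x\|_B$, then \textbf{return} $x$
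\State If $\scp{x}{Gx}\ge2\eta$, then update $\sigma=r(A,B,x)$ and reset $\eta=\kappa$
\State Otherwise, replace $\eta$ by $\eta/2$
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
Let $d\ge2$ and $0<\eps\le1$. There is a method with $O(d\sqrt{\kappa/\eps}\,\log d)$ value queries that, for every pair in $\cP(d,\kappa)$, returns $v$ with $\res(v)\le\eps$ with probability at least $0.9$.
\end{theorem}

\begin{proof}
If $\kappa/\eps>d^2$, or if $d$ is below an absolute constant, we read both matrices. Otherwise we run Algorithm~\ref{alg} and abort when the budget is exceeded. Suppose first that all calls of Lemma~\ref{l:top} succeed.

Since $\sigma$ is a value of the quotient, we have $|\sigma|\le1$, $\|G\|\le2\kappa$ and $\phi:=\lambda_{\max}(G)\ge0$. A call thus costs $O(\sqrt{\kappa/\eta}\,\log d)$ products. With $\theta=\scp{x}{Gx}$, it gives
\[
\phi-\eta\le\theta\le\phi,\qquad \|Gx\|\le\theta+2\eta .
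\]
If $\eta$ is halved afterwards, then $\eps<4\eta$ and $\phi<3\eta$. Hence every call has $\eta\ge\max\{\eps/8,\phi/6\}$. We group the calls with the same $\sigma=\sigma_j$ into phase $j$. This phase costs $O(\sqrt{\kappa/\max\{\eps,\phi_j\}}\,\log d)$ products, which settles the last phase.

Let phase $j$ end with an update by $x_j$, and put $\beta_j=\|x_j\|_B^2\in[1,\kappa]$. Then
\[
\phi_j\le\tfrac32\theta_j,\qquad \eps\sqrt{\beta_j}<2\theta_j,\qquad \sigma_{j+1}=\sigma_j+\theta_j/\beta_j .
\]
If phase $j+1$ also ends with an update, then
\[
\theta_{j+1}+\theta_j\frac{\beta_{j+1}}{\beta_j}=\scp{x_{j+1}}{(\herA-\sigma_jB)x_{j+1}}\le\tfrac32\theta_j .
\]
By the inequality of arithmetic and geometric means, $\Psi_j=\theta_j\beta_j$ satisfies $\Psi_{j+1}\le\frac9{16}\Psi_j$. Moreover, $\eps/2<\Psi_j\le2\kappa^2$ and $\phi_j^3\ge\theta_j^3\ge\eps^2\Psi_j/4$. So there are $O(\log d)$ phases, and those ending with an update satisfy
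\[
\sum_j\phi_j^{-1/2}\le C\eps^{-1/3}\sum_j\Psi_j^{-1/6}\le C\eps^{-1/2}.
\]
Each product costs $O(d)$ value queries, which gives the stated budget. There are $O(\log^2d)$ calls, each failing with probability at most $d^{-2}$.
\end{proof}

\begin{corollary}\label{cor}
Let $\kappa\ge1$ and $0<\eps\le c_1\kappa^{-3}/16$, and let $d\ge\max\{d_0,(\kappa/\eps)^{30}\}$ be even. Let $n^*$ be the least number of queries with which a method achieves $\res(v)\le\eps$ with probability at least $2/3$ on every pair in $\cP(d,\kappa)$. Then
\[
c\,d\sqrt{\kappa/\eps}\le n^*\le C\,d\sqrt{\kappa/\eps}\,\log d .
\]
\end{corollary}

\begin{proof}
The number $n=\lfloor\frac12d\sqrt{c_1\kappa/\eps}\rfloor$ satisfies $\kappa^2\le n/d\le d^{1/60}$. For this $n$, Theorem~\ref{th:lower} gives a residual of at least $4\eps$. The upper bound is Theorem~\ref{th:upper}.
\end{proof}

Finally, we show that the factor $\sqrt\kappa$ is the price of not knowing $B$, and that the logarithmic gap shrinks for $B=I$. The second statement uses the following lemma, proved in Appendix~\ref{sec:proofs}.

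\begin{lemma}\label{l:jackson}
Let $G$ be symmetric with $\|G\|\le1$, and let $x$ be a unit vector with $\lambda_{\max}(G)-\scp{x}{Gx}\le\Delta$. For every integer $q\ge1$, there are $\rho\in\RR$ and a unit vector $v\in\operatorname{span}\{x,Gx,\dots,G^{2q}x\}$ with $\|Gv-\rho v\|\le C(\sqrt\Delta/q+1/q^2)$.
\end{lemma}

\begin{theorem}\label{th:known}
Let $d\ge2$, $0<\eps\le1$ and $(A,B)\in\cP(d,\kappa)$. A vector with $\res(v)\le\eps$ can be found with probability at least $0.9$ from
\begin{itemize}
\item[i)] $O(d\,\eps^{-1/2}\log d)$ value queries if $B$ is known, whatever the value of $\kappa$;
\item[ii)] $O\bigl(d\min\{1/\eps,\sqrt{\log d/\eps}\}\bigr)$ value queries if $B=I$.
\end{itemize}
\end{theorem}

\begin{proof}
If $\eps<d^{-2}$ or $d<5$, we read $\herA$.

For i), let $G=B^{-1/2}\herA B^{-1/2}$, which we may assume to be nonzero. Apply Lemma~\ref{l:top} with $\eta=\eps/2$ to $G$ and to $-G$. One of the two resulting vectors satisfies $\|(G-\rho)x\|\le\eta|\rho|$ for some $\rho$ with $|\rho|=\|G\|$. For $v=B^{-1/2}Gx$, we have
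\[
(\herA-\rho B)v=\herA B^{-1/2}(G-\rho)x,\qquad \|v\|_B=\|Gx\|\ge(1-\eta)|\rho| .
\]
Thus $\res(v)\le\eta/(1-\eta)\le\eps$. We return the better of the two candidates.

For ii), apply Lemma~\ref{l:jackson} to $G=\herA$, and return the vector of smallest residual in the Krylov space, as in \cite{Kuc}. If $\eps\log d>1$, take any $x$, $\Delta=2$ and $q=O(1/\eps)$. Otherwise, Lemma~\ref{l:top} provides $x$ with $\Delta=\eps\log d$ from $O(\sqrt{\log d/\eps})$ products, and $q=O(\sqrt{\log d/\eps})$ suffices.
\end{proof}

\begin{remark}[What Remains Open]
We do not close the factor $\log d$ in Corollary~\ref{cor}, or the factor $\sqrt{\log d}$ for $B=I$. The exponent $30$ is not optimized, but some condition on $d$ is needed, because $O(d^2)$ queries always suffice.

Some condition linking $\eps$ and $\kappa$ is needed as well. Lemma~\ref{l:top} gives a unit vector $x$ with $\|x\|_B^2\ge\|B\|/2$, and $\res(x)\le1/\|x\|_B$. So either $\res(x)\le\eps$, or $\|B\|\le2\eps^{-2}$ and Theorem~\ref{th:upper} applies with $\kappa=2\eps^{-2}$. Hence $O(d\,\eps^{-3/2}\log d)$ queries suffice for all $\kappa$. For unbounded $\kappa$ and large even $d$, Theorem~\ref{th:lower} gives $\Omega(d\,\eps^{-2/3})$. We do not know the right exponent in this regime.
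\end{remark}

\section{Connection to Existing Methods}\label{sec:connection}

For $B=I$, an iteration of the $m$-sample algorithm in \cite{BMSS} depends on $A$ through at most $m+3$ linear measurements. Its Rayleigh--Ritz variant uses $O(m^2)$ of them. Theorem~\ref{th:lower} therefore applies to both, with $n$ the total number of measurements. It continues to apply if one changes the step sizes, adds momentum, or samples directions from an adaptive distribution. For $B\ne I$, these algorithms also form the vector $Bv$ in each iteration, which counts as $d$ queries in our model. We make no claim that random line search itself attains the rate of Theorem~\ref{th:upper}.

\begin{remark}[Matrix--Vector Products]
A product with $A$, $A^\tT$ or $B$ can be simulated by $d$ queries. Under the assumptions of Corollary~\ref{cor}, every randomized eigensolver using only such products thus needs $\Omega(\sqrt{\kappa/\eps})$ of them to find any vector with residual $\eps$. This is optimal up to $\log d$, by the proof of Theorem~\ref{th:upper}. The factor $d$ in our bounds is specific to scalar queries: a method that stores whole products knows $A$ after $d$ of them. For lower bounds on such methods without the transpose, see \cite{HHT}.
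\end{remark}

\appendix
\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{l:structure}]
Put $\vartheta=D^{3/5}$ and $K=N/\vartheta=kD^{2/5}$. Bessel's inequality, applied once for each letter, gives
\begin{equation}\label{eq:bessel}
\sum_{i=1}^N\scp{M_i}{Y}^2\le2\|Y\|_F^2\qquad\text{for every matrix }Y.
\end{equation}

\emph{Step 1: Frequently measured directions.} We construct subspaces $\{0\}=V_0\subseteq V_1\subseteq\dots\subseteq V_N$, with orthogonal projections $P_i$ and $P_i^\perp=I-P_i$, together with
\[
\Sigma_i=\sum_{j\le i}P_j^\perp M_j^2P_j^\perp .
\]
To obtain $V_i$, start from $V_{i-1}$. As long as the compression of $\Sigma_{i-1}$ to the orthogonal complement of the current space has an eigenvalue above $\vartheta$, append a corresponding unit eigenvector. Then $P_i$ is known before $y_i$ is observed, and $\|P_i^\perp\Sigma_{i-1}P_i^\perp\|\le\vartheta$.

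The appended vectors $e$ are orthonormal and satisfy $\scp{e}{\Sigma_Ne}>\vartheta$. As $\tr\Sigma_N\le N$, we get $\dim V_N\le K$. Moreover,
\[
\|\Sigma_i\|_F^2-\|\Sigma_{i-1}\|_F^2\le2\tr(P_i^\perp\Sigma_{i-1}P_i^\perp M_i^2)+1\le3\vartheta .
\]
Applying \eqref{eq:bessel} to each entry of the compression to $V_N$, we arrive at
\begin{equation}\label{eq:step1}
\|\Sigma_N\|_F^2\le3N\vartheta,\qquad \sum_i\|P_iM_iP_i\|_F^2\le\sum_i\|P_NM_iP_N\|_F^2\le2K^2 .
\end{equation}

Now decompose
\[
M_i=E_i+E_i^\tT+P_iM_iP_i+R_i,\qquad E_i=P_i^\perp M_iP_i,\quad R_i=P_i^\perp M_iP_i^\perp,
\]
and define $L_a=\gamma\sum_{i:a_i=a}y_iE_i$. List the appended vectors in the order of their construction and complete them to an orthonormal basis. In this basis, all $E_i$ are strictly lower triangular. Since martingale increments are orthogonal,
\begin{equation}\label{eq:LF}
\EE\|L\|_F^2\le\gamma^2N=2k .
\end{equation}

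\emph{Step 2: The matrix $Z_a-L_a-L_a^\tT$.} This matrix is the sum of two martingales. By \eqref{eq:step1}, the first satisfies
\[
\EE\Bigl\|\gamma\sum_{i:a_i=a}y_iP_iM_iP_i\Bigr\|_F^2\le2\gamma^2K^2=4k^2D^{-1/5}.
\]
The second is $\gamma Y_N$, where $Y_i=\sum_{j\le i,\,a_j=a}y_jR_j$. For symmetric $Y,R$ with $\|R\|_F\le1$ and a standard normal $y$, we have
\begin{align*}
\EE\tr(Y+yR)^4&=\tr Y^4+4\tr(Y^2R^2)+2\tr(YRYR)+3\tr R^4\\
&\le\tr Y^4+6\|YR\|_F^2+3 .
\end{align*}
The conditional Jensen inequality gives $\EE\|Y_{i-1}R_i\|_F^2\le\EE\|Y_NR_i\|_F^2$. Also $\sum_iR_i^2\preceq\Sigma_N$. Hence $\mu=\EE\tr Y_N^4$ satisfies
\[
\mu\le6\,\EE\tr(Y_N^2\Sigma_N)+3N\le6\sqrt{3N\vartheta\mu}+3N .
\]
So $\mu=O(N\vartheta)$ and $\EE\|\gamma Y_N\|^4=O(kD^{-2/5})$. Altogether,
\begin{equation}\label{eq:step2}
\EE\|Z_a-L_a-L_a^\tT\|=O(kD^{-1/10}).
\end{equation}

\emph{Step 3: The matrix $L^\tT L$.} Let $\tilde\Lambda_a=\gamma^2\sum_{i:a_i=a}E_i^\tT E_i$. For a unit vector $x$, we have $M_ix=E_ix+P_iM_iP_ix+M_iP_i^\perp x$. The triangle inequality and \eqref{eq:step1} give
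\[
\bigl|\scp{x}{\Lambda_ax}^{1/2}-\scp{x}{\tilde\Lambda_ax}^{1/2}\bigr|\le\sqrt2\,\gamma K+\gamma\|\Sigma_N\|^{1/2}=O(kD^{-1/10}).
\]
Since $\|\Lambda_a\|\le2$, it follows that $\|\Lambda_a-\tilde\Lambda_a\|=O(kD^{-1/10})$.

Let $\hat E_i$ be $[E_i\ 0]$ if $a_i=1$ and $[0\ E_i]$ if $a_i=2$, and put $L^{(i)}=\gamma\sum_{j\le i}y_j\hat E_j$. Then $L^\tT L-\diag(\tilde\Lambda_1,\tilde\Lambda_2)$ is the sum of the martingale increments
\[
\gamma^2(y_i^2-1)\hat E_i^\tT\hat E_i+\gamma y_i\bigl(\hat E_i^\tT L^{(i-1)}+(L^{(i-1)})^\tT\hat E_i\bigr).
\]
Their orthogonality and the conditional Jensen inequality yield
\[
\EE\|L^\tT L-\diag(\tilde\Lambda_1,\tilde\Lambda_2)\|_F^2\le2\gamma^4N+4\gamma^2\,\EE\sum_i\|E_i^\tT L\|_F^2 .
\]
Write $E_i^\tT=P_iM_i-P_iM_iP_i$. Applying \eqref{eq:bessel} to each pair of a basis vector of $V_N$ and a column of $L$ gives $\sum_i\|P_NM_iL\|_F^2\le2K\|L\|_F^2$. Together with \eqref{eq:step1}, this shows $\sum_i\|E_i^\tT L\|_F^2\le8K^2\|L\|_F^2$. By \eqref{eq:LF}, the right-hand side above is $O(k^3D^{-1/5})$. Therefore
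\begin{equation}\label{eq:step3}
\EE\|L^\tT L-\diag(\Lambda_1,\Lambda_2)\|=O(k^{3/2}D^{-1/10}).
\end{equation}

By Markov's inequality and \eqref{eq:step2}, \eqref{eq:step3}, the two bounds by $\xi$ fail with probability $O(1/\log D)$. By \eqref{eq:LF}, the bound on $\|L\|_F^2$ fails with probability at most $0.01$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:top}]
The procedure below is invariant under scaling, so let $\|G\|=1$ and $\lambda=\lambda_{\max}(G)$. Let $g$ be uniformly distributed on the unit sphere. With probability at least $1-d^{-2}$, its component along a fixed top eigenvector has modulus at least $d^{-3}$.

Let $p$ be the Chebyshev polynomial of degree $q$ for the interval $[\lambda-2,\lambda-\eta/6]$, bounded by $1$ there. Then $p(\lambda)\ge\frac12(1+\sqrt{\eta/3})^q\ge d^{10}$ for some $q=O(\eta^{-1/2}\log d)$. The unit vector $u=p(G)g/\|p(G)g\|$ satisfies
\[
\|(G-\lambda)u\|\le\eta/6+2d^{-7}\le\eta/3 .
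\]
Hence the largest Ritz value $\hat\lambda$ of $\operatorname{span}\{g,\dots,G^qg\}$ lies in $[\lambda-\eta/3,\lambda]$. Let $x$ minimize $\|(G-\hat\lambda)x\|$ over the unit vectors of this space. The minimum is at most $2\eta/3$, and so $\|(G-\lambda)x\|\le\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:jackson}]
The matrix $G+(1-\lambda_{\max}(G))I$ has its spectrum in $[-1,1]$, so we can write it as $\cos\Theta$. The spectral measure $\nu$ of $\Theta$ at $x$ satisfies
\[
\int\sin^2\theta\,d\nu\le2\int(1-\cos\theta)\,d\nu\le2\Delta .
\]
The Jackson kernel $F(u)=(\sin(qu/2)/\sin(u/2))^4$ is an even, nonnegative trigonometric polynomial of degree less than $2q$. On $[-\pi,\pi]$, we have $F(u)\le\min\{q,\pi/|u|\}^4$, and $F(u)\ge cq^4$ for $|u|\le1/q$. Thus, integrating over $[-\pi,\pi]$,
\[
\int F^2\,du\ge cq^7,\qquad \int u^2F^2\,du\le Cq^5,\qquad \int u^4F^2\,du\le Cq^3 .
\]
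For each $\varphi$, the formula $p_\varphi(\cos\theta)=F(\theta-\varphi)+F(\theta+\varphi)$ defines a polynomial of degree less than $2q$. Since $|\cos\theta-\cos(\theta\pm u)|\le|u\sin\theta|+u^2/2$, we obtain
\[
\int p_\varphi(\cos\theta)^2\,d\varphi\ge cq^7,\qquad \int(\cos\theta-\cos\varphi)^2p_\varphi(\cos\theta)^2\,d\varphi\le C(q^5\sin^2\theta+q^3).
\]
Integrating both inequalities against $\nu$ shows that, for some $\varphi$, the vector $v=p_\varphi(\cos\Theta)x$ is nonzero and satisfies
\[
\|(\cos\Theta-\cos\varphi)v\|^2\le C(\Delta/q^2+1/q^4)\|v\|^2 .
\]
This is the claim, with $\rho=\cos\varphi+\lambda_{\max}(G)-1$.
\end{proof}

\end{document}
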